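# Which Parameter-sharing Structures Can Be Cached Efficiently? A Conditional Dichotomy for Edge Model Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that caches several AI models needs only one copy of each parameter block they share. Choosing which models to cache is hard in general, and good guarantees are known only for a few particular sharing structures. We classify all classes of sharing structures that are closed under deleting models and blocks, allowing arbitrary block sizes, demands and networks. The deciding quantity is the *pair density* $d$, which measures how freely blocks are combined in pairs. For a library with $N$ models and blocks, whose primal and dual VC dimensions are at most $\nu$, we give a randomized algorithm that approximates the optimal cache hit ratio within a factor $(d\log N)^{O(\nu)}$. It respects all capacities and runs in polynomial time for fixed $\nu$. Hence every such class with $d=N^{o(1)}$ has a polynomial-time $N^{o(1)}$-approximation. Every other such class is hard to approximate within a fixed power of $N$, assuming the Dense versus Random conjecture for circuits. Without any conjecture, the same boundary determines whether a library can always be spread over servers with subpolynomial storage overhead, when each model occupies at most half a server. The positive results follow from a structure theorem: after limited copying of blocks, a library from a class of low pair density fits into a tree, as if it had been produced by bottom-layer freezing.

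## I. Introduction

On-device AI relies on fast model downloads, so operators place popular models on edge servers close to their users. These servers have little storage. Fortunately, models that reuse a backbone, a group of frozen layers or an adapter contain identical parameter blocks, and a server can keep one copy of each.

Qu et al. [1], [2] formulated the resulting placement problem, called TrimCaching. They obtained a $(1-\epsilon)/2$ guarantee when the whole library has a constant number of shared blocks. For all other libraries they gave a greedy algorithm whose guarantee is inversely proportional to the number of placements that fit in the network. A growing library soon leaves their special case, because each new backbone, round of fine-tuning or reusable adapter creates more shared blocks. This raises two questions. *Which sharing structures allow a good placement to be computed efficiently? And for which structures does the saving from sharing survive when the library is divided among many small servers?*

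We show that, at the scale of subpolynomial versus polynomial losses, one criterion answers both questions. Fix a set $W$ of blocks. Join two of them if some model contains both and no other block of $W$. The pair density $d$ is, up to a lower cutoff of one, the largest ratio of edges to vertices in such a graph. Any number of rounds of bottom-layer freezing gives $d=1$. Pairing each of $n$ encoders with each of $n$ decoders gives $d=n/2$.

Below, $N$ counts the models and blocks, and $\nu$ bounds the primal and dual VC dimensions of the library. We make four contributions.

1. We prove that every library can be arranged in a tree, with each model contained in a root path. Total storage grows by a factor at most $(d\log N)^{O(\nu)}$, and each path has size at most $O(d\log N)$ times that of the largest model (Theorem 2).

2. If each model occupies at most half a server, we show that the library can be distributed over servers with storage overhead $(d\log N)^{O(\nu)}$ (Theorem 3). The exponent must grow linearly with $\nu$, and some dependence on $N$ is necessary even for bounded $d$.

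3. We give a randomized placement algorithm with approximation factor $(d\log N)^{O(\nu)}$ for arbitrary sizes, capacities, demands and networks (Theorem 4). It runs in polynomial time for fixed $\nu$ and needs no information about how the models were produced.

4. Under the non-uniform Dense versus Random conjecture, we prove polynomial inapproximability for *every* deletion-closed class whose pair density is not subpolynomial (Theorem 5). Together with the results above, this gives the dichotomy (Theorem 1).

Section II discusses earlier work, and Section III sets up the framework. Section IV states the problem and the dichotomy. Sections V and VI treat its two sides. Section VII examines the tightness of the bounds, and Section VIII concludes.

## II. Related Work

Placement of independent files on edge servers admits constant-factor approximations [3]. With shared blocks, the single-server problem is already the set-union knapsack problem [4], which contains densest $k$-subhypergraph and densest $k$-subgraph. The known general ratios are polynomial [5], [6]. Better results exist for particular structures: a constant number of shared blocks [1], [2], blocks of bounded frequency [7], interval structures [6], [8], and the tree and cluster-tree models of memory sharing between virtual machines [9]. On their own classes these algorithms have better ratios than ours. We are not aware of an earlier classification of sharing structures, or of a polylogarithmic guarantee that assumes only bounded pair density.

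Pair density itself is not new. Set systems in which it is bounded are the $\lambda$-linear hypergraphs of Ackerman, Keszegh and Pálvölgyi [10]; see also [11]. The notion is closely related to shallow-cell complexity, which yields approximation algorithms for set cover [12]. Theorem 3 can be read as an abstract version, with logarithmic losses, of Matoušek's geometric shallow cuttings [13]. It is also related to the containers of [14]. He [15] studies the design of prefix trees for a given set family. Our construction uses Clarkson–Shor sampling [16] and MinHash [17]. Taking one minimum in each part of the ground set follows one-permutation hashing [18], and routing files by their minimum hash is an established deduplication technique [19].

Densest $k$-subgraph on unrestricted graphs is hard within an almost polynomial factor under the Exponential Time Hypothesis [20]. It is hard within a polynomial factor under the Dense versus Random conjecture [21]–[23]. These results do not cover a prescribed class of graphs, which may contain none of the hard instances. Romero, Wrochna and Živný [24] prove hardness on arbitrary subgraph-closed classes of unbounded average degree for Max-2-CSP, where a large alphabet can encode the instance. Our problem has no alphabet. The reduction instead uses the regularization idea of Erdős and Simonovits [25] and a sampling argument in the spirit of [26].

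## III. Parameter-sharing Model Caching Framework

### A. Network Scenario

We use the network of [1]. There are $M$ edge servers, and server $m$ has capacity $Q_m$. User $k$ requests model $i$ with weight $p_{k,i}\ge0$, and the weights sum to one. The radio links, backhaul and deadlines determine the set $\mathcal M_{k,i}$ of servers that could serve this request in time. Our algorithm allows these sets to be arbitrary. All input numbers are rational and written in binary.

### B. Parameter-sharing Model Library

A library has a set $\mathcal I$ of models and a set $\mathcal J$ of blocks. Model $i$ consists of the blocks $\mathcal J_i\subseteq\mathcal J$, and $\mathcal I_j$ is the set of models containing block $j$. Unused blocks are discarded. Block $j$ has size $c_j>0$, and $c(A)=\sum_{j\in A}c_j$. A set $S$ of models needs storage

$$g(S)=c(\mathcal J(S)),\qquad \mathcal J(S)=\bigcup_{i\in S}\mathcal J_i .$$

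We write $D=\max_i c(\mathcal J_i)$ and $N=\max\{4,|\mathcal I|+|\mathcal J|\}$. The function $\log$ has base two.

**Definition 1.** The *trace* of model $i$ on $W\subseteq\mathcal J$ is $\mathcal J_i\cap W$. The *pair graph* $G_W$ is the simple graph on $W$ whose edges are the traces with exactly two elements. The *pair density* is the least $d\ge1$ such that every $G_W$ has at most $d|W|$ edges.

The VC dimension of a set family is the largest size of a set on which every subset occurs as a trace. Let $\nu\ge1$ be the least integer that bounds the VC dimensions of both $\{\mathcal J_i\}$ and $\{\mathcal I_j\}$.

A *sublibrary* is obtained by deleting some models and deleting some blocks from all models. This does not increase $d$, $\nu$ or $N$. When we apply a result to a sublibrary, we use the values of the original library as upper bounds.

**Definition 2.** The *sharing structure* of a library is the family $(\mathcal J_i)_{i\in\mathcal I}$, without the sizes. A class $\mathcal C$ of structures is *hereditary* if it is closed under taking sublibraries. It is *sparse* if, for every $\gamma>0$, all its pair graphs with sufficiently many vertices $v$ have at most $v^{1+\gamma}$ edges. Otherwise it is *dense*.

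Heredity is a natural requirement, since a model can have zero demand and a block can have negligible size. The following structures have bounded pair density.

- With at most $s$ shared blocks, $d\le\max\{1,s/2\}$. Indeed, every other block lies in at most one edge of $G_W$.
- After any number of rounds of bottom-layer freezing, the models are root paths in a forest of blocks. An edge of $G_W$ joins a block to its nearest ancestor in $W$, so $d=1$.
- If the models are consecutive ranges of layers of one network, then $G_W$ is contained in a path, so $d=1$.

These structures can also be combined. Adding new blocks that are each used by at most $f$ arbitrary models raises $d$ by at most $f$. Pooling several libraries over common blocks gives a density at most the sum of their densities.

### C. Design Objectives

The main objective is the cache hit ratio, defined in Section IV. We also study the cost of storing the entire library. A *$Q$-packing* is a partition of the models into groups $S$ with $g(S)\le Q$. It has at least $\frac12(1+c(\mathcal J)/Q)$ groups, and we want to come close to this bound.

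Both objectives will be approached through the following object.

**Definition 3.** A *tree cover* is a rooted tree in which each node stores a set of blocks. A block may be copied to several nodes. Each model is attached to a node whose root path stores all its blocks. The size of a node is the total size of its blocks. The *height* is the largest sum of node sizes on a root path, and the *volume* is the sum of all node sizes.

## IV. Cache Hit Ratio Maximization Problem

### A. Problem Formulation

A placement $\mathbf X=(X_1,\dots,X_M)$ assigns a set of models to each server. In our notation, the problem of [1] is

$$\mathcal P:\quad \max_{\mathbf X}\ U(\mathbf X)=\sum_{k,i}p_{k,i}\,\mathbb 1\{i\in X_m\text{ for some }m\in\mathcal M_{k,i}\}\quad\text{s.t.}\quad g(X_m)\le Q_m\ \ \forall m .$$

Let $\mathbf X^*$ be an optimal placement. A randomized algorithm has *approximation factor* $a\ge1$ if it always returns a feasible placement $\mathbf X$, and $U(\mathbf X)\ge U(\mathbf X^*)/a$ with probability at least $2/3$.

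### B. Problem Classification

The computational lower bound uses the following conjecture. No other result depends on it.

**Conjecture 1 (Dense versus Random, non-uniform form).** *Fix $0<\beta<\alpha<1/2$, and put $\kappa=\lfloor\sqrt n\rfloor$. No family of polynomial-size randomized circuits does both of the following along an infinite sequence of values of $n$:*

- *accept, with probability $1-o(1)$, each $n$-vertex graph in which some $\kappa$ vertices span at least $\kappa^{1+\beta}/2$ edges;*
- *reject the random graph $G(n,n^{\alpha-1})$ with probability $1-o(1)$.*

The conjecture is stated for algorithms in [22] and [23, Conjecture 1.4]. We need the circuit form because an arbitrary class need not be computable, and its dense members may occur at only a sparse set of sizes.

**Theorem 1 (Dichotomy).** *Let $\mathcal C$ be a hereditary class, and consider all libraries with structure in $\mathcal C$ and arbitrary block sizes. The following are equivalent.*

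*(a) $\mathcal C$ is sparse.*

*(b) Every library has a tree cover of height at most $N^{o(1)}D$ and volume at most $N^{o(1)}c(\mathcal J)$.*

*(c) For every $Q\ge2D$, every library has a $Q$-packing with at most $N^{o(1)}(1+c(\mathcal J)/Q)$ groups.*

*These statements imply the next one. Under Conjecture 1, they are equivalent to it.*

*(d) On these libraries, $\mathcal P$ has a randomized polynomial-time algorithm with approximation factor $N^{o(1)}$.*

*The $o(1)$ terms and the degree of the polynomial depend only on $\mathcal C$.*

We use three standard facts about VC dimension [27, Ch. 10].

- **(F1)** A family of VC dimension at most $\nu$ has at most $(z+1)^\nu$ traces on a set of $z$ elements.
- **(F2)** For any probability distribution on its finite ground set, some $C_0\nu$ elements meet every member of probability at least $1/4$. Here $C_0$ is an absolute constant.
- **(F3)** If $\{\mathcal J_i\}$ has VC dimension $s$, then $\{\mathcal I_j\}$ has VC dimension less than $2^{s+1}$.

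*Proof of Theorem 1, given Theorems 2–5.* Suppose $\mathcal C$ is sparse. Then $d\le N^{o(1)}$ throughout the class. If $\{\mathcal J_i\}$ has VC dimension $s$, the complete graph on $s$ vertices is a pair graph. Hence $s$ is bounded on $\mathcal C$, and by (F3) so is $\nu$. Theorems 2, 3 and 4 now give (b), (c) and (d).

Suppose $\mathcal C$ is dense. For some $\gamma>0$ and arbitrarily large $v$, it has a pair graph with $v$ vertices and at least $v^{1+2\gamma}$ edges. By heredity, the library whose models are these edges has its structure in $\mathcal C$. Give the blocks unit size, so that $D=2$, $c(\mathcal J)\le v$ and $N\le v^2$.

In a tree cover, each model has copies of its two blocks on one root path. Charge the model to the deeper copy, breaking ties arbitrarily. The number of charges to a copy is at most the height. Thus height times volume is at least $v^{1+2\gamma}$, and (b) fails. For $Q=4$, a group contains at most six models, so (c) fails. Under Conjecture 1, Theorem 5 shows that (d) fails. ∎

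The hard instances in Theorem 5 have one server, unit sizes and equal demands. So the same dichotomy holds for set-union knapsack and for densest $k$-subhypergraph.

The proofs below use the inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, together with the following Chernoff bounds for a sum $Z$ of independent indicators. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge x]\le(e\mu/x)^x$ for $x\ge\mu$, which is at most $2^{-x}$ for $x\ge6\mu$. Also $\Pr[Z\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EZ\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.

## V. The Sparse Case: Tree Covers and Model Placement

The results of this section hold for every library, and are strongest when $d$ and $\nu$ are small. We build a tree cover, turn it into a packing, and then use packings to choose a placement.

### A. Stratifying the Parameter Blocks

Call two distinct blocks *linked* if some model contains both. The first proposition is a weighted form of the Clarkson–Shor argument [16].

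**Proposition 1.** *Suppose that every block and every model has size at most $D$. Then, for every set $V$ of blocks,*

$$\sum_{\text{linked }\{u,v\}\subseteq V}c_uc_v\le4dD\,c(V).$$

*Proof.* Put each $v\in V$ into $W$ independently with probability $c_v/(2D)$. Consider a linked pair $\{u,v\}\subseteq V$ and a model containing it. By a union bound, no other block of that model is sampled with probability at least $1/2$. So the pair is an edge of $G_W$ with probability at least $c_uc_v/(8D^2)$. On the other hand, the expected number of edges is at most $d\,\mathbb E|W|=d\,c(V)/(2D)$. Comparing the two bounds gives the claim. ∎

Call a block *tiny* if its size is less than $D/N$. The tiny blocks have total size at most $D$.

**Proposition 2.** *In polynomial time, the non-tiny blocks can be partitioned into strata $L_1,\dots,L_h$, with $h\le3\log N$, so that the following holds. Each block, together with all blocks linked to it in its own stratum, has total size at most $17dD$.*

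*Proof.* Let $V_1$ be the set of non-tiny blocks. For nonempty $V_\ell$ and $v\in V_\ell$, let $b(v)$ be the total size of the blocks of $V_\ell$ linked to $v$. By Proposition 1,

$$\bar b:=\frac1{c(V_\ell)}\sum_{v\in V_\ell}c_vb(v)\le8dD .$$

Put $L_\ell=\{v\in V_\ell:b(v)\le2\bar b\}$ and $V_{\ell+1}=V_\ell\setminus L_\ell$. The size bound follows from $c_v\le D$.

By Markov's inequality, $c(V_{\ell+1})\le c(V_\ell)/2$. We have $c(V_1)\le ND$, while a nonempty $V_\ell$ has size at least $D/N$. Hence $h\le2\log N+1$. ∎

### B. Construction of the Tree Cover

A *piece* of model $i$ is a nonempty set $\mathcal J_i\cap L_\ell$.

> **Algorithm 1: Tree cover**
> 1. Compute the strata. Give each non-tiny block $j$ an independent exponential clock $\xi_j$ of rate $c_j$.
> 2. The *leader* of a piece is its block with the smallest clock. The *word* of a model lists the leaders of its pieces in increasing clock order.
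> 3. Form the tree of all prefixes of these words. Attach each model to its full word, and store the tiny blocks at the root.
> 4. Store each piece of each model at the prefix of that model's word which ends with the leader of the piece.

Only the order of the clocks matters. It can be generated by repeatedly drawing a remaining block with probability proportional to its size. The algorithm does not need to know $d$ or $\nu$.

**Theorem 2.** *Algorithm 1 returns a tree cover of height at most $52\,dD\log N$. Its expected volume is at most $R\,c(\mathcal J)$, where $R=(d\log N)^{O(\nu)}$.*

*Proof.* The output is a tree cover by construction. All pieces stored at one node have the same leader, so the node has size at most $17dD$ by Proposition 2. The height is therefore at most $D+17dDh\le52\,dD\log N$.

We bound the volume in four steps. Since words are sorted by clock, we identify a node with the set $P$ of its letters.

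*Step 1: From volume to counting.* Let $\lambda=5\ln N$. The *scale* $t(A)$ of a piece $A$ is the integer power of two in the interval $[\lambda/c(A),\,2\lambda/c(A))$. Since $D/N\le c(A)\le D$, at most $2\log N$ scales occur. Let $Y_{P,t}$ be the union of the pieces of scale $t$ stored at $P$.

For the analysis, draw an independent copy $\xi'$ of all the clocks. Let $Z_t$ be the number of pairs $(P,u)$ with $u\in Y_{P,t}$ and $\xi'_u\le t$. The sets $Y_{P,t}$ depend only on $\xi$. Each $u\in Y_{P,t}$ has $c_ut<2\lambda$, so $\Pr[\xi'_u\le t]\ge c_ut/(1+2\lambda)$. Consequently,

$$\mathbb E[\text{volume}]\le D+(1+2\lambda)\,\mathbb E\sum_t\frac{Z_t}{t}. \tag{1}$$

*Step 2: A likely event.* Let $W_t$ be the set of non-tiny blocks with $\min\{\xi_j,\xi'_j\}\le t$, and let $\tau=24\lambda$. Let $\mathcal E$ be the event that every piece $A$ satisfies

$$\min_{j\in A}\xi_j\le t(A)\qquad\text{and}\qquad|A\cap W_{t(A)}|\le\tau .$$

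For one piece, the first condition fails with probability $e^{-t(A)c(A)}\le N^{-5}$. The count in the second condition has mean at most $2t(A)c(A)<4\lambda$, so that condition fails with probability at most $2^{-\tau}\le N^{-5}$. There are at most $|\mathcal I||\mathcal J|\le N^2/4$ pieces. Hence $\mathcal E$ fails with probability at most $N^{-3}$.

In every outcome, $\sum_tZ_t/t\le\sum_A|A|/t(A)\le N^2D$, where the middle sum runs over the pieces of all models. Outcomes outside $\mathcal E$ thus contribute at most $D$ to $\mathbb E\sum_tZ_t/t$. From now on, fix an outcome in $\mathcal E$.

*Step 3: A sparse auxiliary graph.* For each model $i$, let $K_i$ be the union of the sets $A\cap W_{t(A)}$ over its pieces $A$. On $\mathcal E$, this set contains all leaders of the model. Let $F$ be the graph on the non-tiny blocks obtained by making each $K_i$ a clique.

Call the sets $L_\ell\cap W_t$ *cells*. There are at most $q=6\log^2N$ cells. Fix a set $V$ of non-tiny blocks and two cells $C,C'$, possibly equal. Consider the blocks in $V\cap(C\cup C')$, with unit sizes, and the models that have at most $2\tau$ of these blocks. By Proposition 1, this sublibrary has at most $8d\tau|V|$ linked pairs.

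Every edge of $F$ inside $V$ is such a linked pair for some $C,C'$. To see this, suppose it arises from pieces $A\subseteq L_\ell$ and $A'\subseteq L_{\ell'}$ of model $i$. Take $C=L_\ell\cap W_{t(A)}$ and $C'=L_{\ell'}\cap W_{t(A')}$. Then $\mathcal J_i\cap C=A\cap W_{t(A)}$ has at most $\tau$ elements, and the same holds for $C'$.

So every $V$ spans at most $8d\tau q^2|V|$ edges of $F$. By repeatedly removing a vertex of minimum degree, we order the vertices so that each has at most

$$B=16d\tau q^2=O(d\log^5N)$$

later neighbors. Let $O_x$ consist of $x$ and its later neighbors.

*Step 4: Encoding the pairs.* Let $(P,u)$ be counted by $Z_t$. Choose a model $i$ with a piece $A\ni u$ of scale $t$ stored at $P$. Let $a$ be the leader of $A$. Then $P$ is the set of leaders of model $i$ with clock at most $\xi_a$.

Since $\xi_a\le t$ and $\xi'_u\le t$, we have $P\cup\{u\}\subseteq K_i\cap W_t$. Thus $P\cup\{u\}$ is a clique of $F$. Its first vertex $x$ in the order of Step 3 lies in $W_t$, and $P\cup\{u\}\subseteq O_x$.

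We claim that $a$ and the trace $\mathcal J_i\cap O_x$ determine $P$. From the trace, discard all blocks $j$ with $\xi_j>\xi_a$. Then keep the remaining block of smallest clock in each stratum. If a stratum contains a block of $\mathcal J_i$ with clock at most $\xi_a$, the leader of that piece belongs to $P\subseteq O_x$, and it is the block kept. In every other stratum nothing is kept, and $P$ has no element there. This proves the claim.

There are $|W_t|$ choices for $x$, and then at most $(B+1)^2$ choices for $u$ and $a$. By (F1), there are at most $(B+2)^\nu$ choices for the trace. Hence, on $\mathcal E$,

$$Z_t\le(B+2)^{\nu+2}|W_t| .$$

Finally, $\mathbb E|W_t|\le2t\,c(\mathcal J)$. Substituting in (1) gives

$$\mathbb E[\text{volume}]\le D+(1+2\lambda)\left(D+4(B+2)^{\nu+2}c(\mathcal J)\log N\right).$$

The theorem follows because $D\le c(\mathcal J)$. ∎

### C. Distributing the Library over Servers

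We run Algorithm 1 polynomially many times and keep the cover of least volume. By Markov's inequality, its volume is at most $2R\,c(\mathcal J)$, except with exponentially small probability. The guarantees below rely on only polynomially many such calls, so we assume that these calls all succeed.

Let $\Lambda$ be the power of two in $[156\,d\log N,\ 312\,d\log N)$.

**Proposition 3.** *If every model has size at most $Q/\Lambda$, then a $Q$-packing with at most $1+6R\,c(\mathcal J)/Q$ groups can be found in randomized polynomial time.*

*Proof.* If all models are empty, one group suffices. Otherwise take the tree cover, whose height is at most $Q/3$. List its nodes in depth-first preorder. Cut the list into runs, closing a run as soon as its total size reaches $Q/3$. Each run has size at most $2Q/3$, and there are at most $1+6R\,c(\mathcal J)/Q$ runs.

Group together the models attached to each run. If an ancestor of a node in the run lies outside the run, it is an ancestor of the run's first node. These ancestors have total size at most $Q/3$, so the group needs storage at most $Q$. ∎

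Larger models are handled by grouping similar ones. The next proof is Dudley's sampling argument [28].

**Proposition 4.** *Let $\eta>0$ and $a\ge1$. Suppose that $g(S)\le a\eta$, and that $c(\mathcal J_i\triangle\mathcal J_{i'})>\eta$ for all distinct $i,i'\in S$. Then $|S|\le(3a\ln N+2)^\nu$.*

*Proof.* We may assume $|S|\ge2$. Draw $\lceil3a\ln N\rceil$ independent blocks from $\mathcal J(S)$, with probabilities proportional to size. Two given models have the same trace on the sample with probability at most $N^{-3}$. So on some sample all traces are distinct, and (F1) applies. ∎

> **Algorithm 2: Packing**
> 1. Apply Proposition 3 with capacity $\Lambda Q/2$.
> 2. In each resulting group, greedily choose a maximal set of *centers* whose pairwise symmetric differences have size greater than $Q/(2\Lambda)$. Assign each model to a center within this distance.
> 3. For each center, delete its blocks from the models assigned to it. Apply Proposition 3 to this sublibrary with capacity $Q/2$.
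> 4. Output all groups formed in step 3.

**Theorem 3.** *If every model has size at most $Q/2$, then a $Q$-packing with at most*

$$\rho\left(1+\frac{c(\mathcal J)}{Q}\right)\ \text{groups},\qquad\rho=(d\log N)^{O(\nu)},$$

*exists. It can be found in randomized polynomial time.*

*Proof.* Proposition 3 applies in step 1 because $D\le Q/2$. It produces at most $1+R\,c(\mathcal J)/Q$ groups. By Proposition 4 with $a=\Lambda^2$, each has at most $(3\Lambda^2\ln N+2)^\nu$ centers.

In step 3, each reduced model has size at most $(Q/2)/\Lambda$, and the sublibrary has total size at most $\Lambda Q/2$. So Proposition 3 applies again and gives at most $1+6R\Lambda$ groups per center. Restoring the blocks of the center adds at most $Q/2$ to each group. The output is therefore a $Q$-packing, and multiplying the three counts gives the stated bound.

If $d$ is unknown, we try every power of two up to $312N\log N$ as $\Lambda$ and keep the smallest valid packing. ∎

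### D. Placement Algorithm and Its Approximation Guarantee

Consider one server of capacity $Q$. Give each model a profit $u_i\ge0$, and write $u(S)=\sum_{i\in S}u_i$. We make no assumption on model sizes here. Instead, we guess $O(\nu)$ models so that, once they are stored, a large share of the optimum consists of models that need little extra space.

> **Algorithm 3: Single-server placement**
>
> For every $F\subseteq\mathcal I$ with $|F|\le C_0\nu$ and $g(F)\le Q$:
> 1. Put $Q'=Q-g(F)$, $\ g'(S)=g(S\cup F)-g(F)$, and $\mathcal I'=\{i:g'(\{i\})\le Q'/2\}$.
> 2. If $Q'=0$, record $\mathcal I'$ and move to the next $F$.
> 3. Find $S\subseteq\mathcal I'$ maximizing $u(S)/(Q'+g'(S))$.
> 4. Delete the blocks $\mathcal J(F)$ from the models of $S$. Compute a $Q'$-packing by Theorem 3, and record its groups.
>
> Return the most profitable recorded set, or the empty set if there is none.

**Proposition 5.** *Algorithm 3 returns a feasible set. Except with exponentially small probability, its profit is at least $1/(4\rho)$ of the optimum. Its running time is $N^{O(\nu)}$ times a polynomial in the input length.*

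*Proof.* Each recorded set needs storage at most $g(F)+Q'=Q$. The value of $\nu$ can be computed, and the sets $F$ enumerated, in time $N^{O(\nu)}$. For $\theta\ge0$, maximizing $u(S)-\theta g'(S)$ is a selection problem, which is solved by one minimum cut [29]. Binary search on $\theta$ therefore solves step 3 in polynomial time, since all candidate ratios have polynomial bit length.

Let $S^*$ be optimal, and assume $u(S^*)>0$. Apply (F2) to the sets $\mathcal I_j\cap S^*$, with probabilities proportional to profit. This gives $F\subseteq S^*$ with $|F|\le C_0\nu$ such that every block $j\notin\mathcal J(F)$ has $u(\mathcal I_j\cap S^*)<u(S^*)/4$. For this $F$, we have $g'(S^*)\le Q'$.

If $Q'=0$, then $S^*\subseteq\mathcal I'$ and we are done. Otherwise,

$$\sum_{i\in S^*}u_i\,g'(\{i\})=\sum_{j\in\mathcal J(S^*)\setminus\mathcal J(F)}c_j\,u(\mathcal I_j\cap S^*)\le\frac{Q'u(S^*)}4 .$$

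By Markov's inequality, $u(S^*\cap\mathcal I')\ge u(S^*)/2$. The set $S^*\cap\mathcal I'$ is a candidate in step 3, so

$$\frac{u(S)}{Q'+g'(S)}\ge\frac{u(S^*)}{4Q'} .$$

Step 4 divides $S$ into at most $\rho\,(Q'+g'(S))/Q'$ groups. One of them has profit at least $u(S^*)/(4\rho)$. ∎

For several servers we use the successive greedy scheme of [1], with the standard analysis that goes back to [30].

**Theorem 4.** *Problem $\mathcal P$ has a randomized algorithm with approximation factor $1+4\rho=(d\log N)^{O(\nu)}$. Its running time is $N^{O(\nu)}$ times a polynomial in the input length.*

*Proof.* Process the servers in order. For server $m$, let $u^{(m)}_i$ be the total weight of the requests $(k,i)$ with $m\in\mathcal M_{k,i}$ that no earlier server serves. Choose $X_m$ by Algorithm 3 with these profits. Then $U(\mathbf X)=\sum_mu^{(m)}(X_m)$.

A request served by $\mathbf X^*$ but not by $\mathbf X$ is counted in $u^{(m)}(X_m^*)$ for some $m$. By Proposition 5,

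$$U(\mathbf X^*)\le U(\mathbf X)+\sum_mu^{(m)}(X_m^*)\le(1+4\rho)\,U(\mathbf X).\qquad∎$$

## VI. The Dense Case: Hardness for Every Remaining Class

Fix a dense hereditary class $\mathcal C$. There is $\gamma\in(0,1/2)$ such that, for arbitrarily large $v$, the class has a pair graph with $v$ vertices and at least $v^{1+2\gamma}$ edges. By heredity, any subgraph of such a graph defines a structure in $\mathcal C$, with vertices as blocks and edges as models.

We know nothing else about these graphs, so the reduction must work inside any of them. For a graph $H$, let $e(H)$ be its number of edges, and let $e_H(S)$ be the number spanned by $S$.

### A. Extracting a Host Graph

**Proposition 6.** *Let $\eta=32^{-1/\gamma}$. For arbitrarily large $z$, some pair graph of $\mathcal C$ has a $z$-vertex subgraph $H$ with the following properties, for some $\Delta\ge z^\gamma$. All degrees are at most $\Delta$, and*

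$$e(H)\ge\frac{\eta\Delta z}4,\qquad e_H(S)\le\Delta|S|\left(\frac{|S|}{z}\right)^{\gamma}\quad\text{for all }S\subseteq V(H). \tag{2}$$

*Proof.* In a pair graph as above, choose a nonempty subgraph $H_0$ maximizing $e(H_0)/|V(H_0)|^{1+\gamma}$. Let it have $z$ vertices and $e_0$ edges. Then $e_0\ge v^\gamma z^{1+\gamma}$. Since $e_0\le z^2$, we get $z\ge v^\gamma$, so $z$ is arbitrarily large. By maximality, every vertex set $S$ spans at most $e_0(|S|/z)^{1+\gamma}$ edges of $H_0$.

Let $A$ consist of the $\lceil\eta z\rceil$ vertices of highest degree. Divide the other vertices into at most $1/\eta$ parts of size at most $|A|$. For large $z$, the union of $A$ with any part has at most $4\eta z$ vertices. So the number of edges meeting $A$ is at most

$$\eta^{-1}e_0(4\eta)^{1+\gamma}\le16\eta^\gamma e_0=e_0/2 .$$

Delete these edges to obtain $H$, and set $\Delta=2e_0/(\eta z)$. The remaining degrees are at most $2e_0/|A|\le\Delta$. The other claims follow from $e(H)\ge e_0/2$ and $\Delta\ge e_0/z\ge z^\gamma$. ∎

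### B. The Reduction

Given such a host $H$, set

$$n=\lfloor z^{\gamma/4}\rfloor,\quad\alpha=\frac\gamma4,\quad\beta=\frac\gamma8,\quad\kappa=\lfloor\sqrt n\rfloor,\quad\sigma=\frac\Delta n\ge n^3,\quad Q=\frac{2\kappa z}{n}.$$

Note that $n^8\le z<(n+1)^{4/\gamma}$. All asymptotics below are as $n\to\infty$ with $\gamma$ fixed.

Let $\Gamma$ be an input graph on $\{1,\dots,n\}$. Give each vertex $u$ of $H$ an independent uniform label $\varphi(u)\in\{1,\dots,n\}$. Keep an edge $uv$ of $H$ exactly when $\varphi(u)\varphi(v)$ is an edge of $\Gamma$, and call the resulting graph $H'$.

The models are the edges of $H'$, and all blocks have unit size. There is one server, of capacity $Q$. There is one user, who requests all models equally often and whose deadlines the server can meet. The hit ratio is thus proportional to the number of cached models.

**Proposition 7.** *Suppose that some $\kappa$ vertices of $\Gamma$ span at least $\kappa^{1+\beta}/2$ edges. Then, with probability $1-o(1)$, the server can hold at least $\eta\kappa^\beta\sigma Q/16$ models.*

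*Proof.* Let $K$ be this set of vertices, and cache the blocks $\varphi^{-1}(K)$. Their number is binomial with mean $Q/2\to\infty$, so they fit with probability $1-o(1)$.

Each edge of $H$ becomes a cached model with probability $\pi=2e_\Gamma(K)/n^2\ge\kappa^{1+\beta}/n^2$. These events are independent for disjoint edges. So the number of cached models has mean $\pi e(H)$ and variance at most $2\Delta\pi e(H)$. By (2), the variance divided by the squared mean is at most $8n^2/(\eta z)=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ the number is at least $\pi e(H)/2\ge\eta\kappa^\beta\sigma Q/16$. ∎

The other direction is harder, because a cache may favor different labels in different parts of the host. We show that much of any unusually good cache could be identified from a small sample of it. There are few possible samples, so a union bound rules this out.

**Proposition 8.** *Let $\Gamma$ be distributed as $G(n,n^{\alpha-1})$. Then, with probability $1-o(1)$, the server can hold at most $1152\,\sigma Q\log n$ models.*

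*Proof.* Put $b=n^{1-\alpha}$, $\tau=2\log n$ and $t=96\tau$. We first establish three properties that hold together with probability $1-o(1)$.

*(R1) For every set $B$ of at most $b$ labels, at most $|B|/24$ vertices of $\Gamma$ have $t$ or more neighbors in $B$.*

A fixed set of $x\le2b$ vertices spans at most $x$ edges in expectation. It spans at least $\tau x$ edges with probability at most $2^{-\tau x}=n^{-2x}$. By a union bound, with probability $1-o(1)$ every set of $x\le2b$ vertices spans at most $\tau x$ edges.

Suppose this holds and $B\ne\emptyset$. Let $A$ be any set of at most $|B|$ vertices, each with at least $t$ neighbors in $B$. Then

$$t|A|/2\le e_\Gamma(A\cup B)\le2\tau|B| ,$$

so $|A|\le|B|/24$. In particular, there are fewer than $|B|$ such vertices, and we may take $A$ to be all of them. This proves (R1).

*(R2) No vertex of $H$ has more than $2\sigma$ neighbors with the same label.*

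Each of these counts has mean at most $\sigma$. So the failure probability is at most $zne^{-\sigma/3}=o(1)$.

For $T\subseteq V(H)$ and a vertex $u$, let $B_T(u)$ be the set of labels of the $H$-neighbors of $u$ in $T$. Say that $T$ *captures* $u$ if all of the following hold:

- $u\notin T$;
- $|B_T(u)|\le b$;
- $\varphi(u)$ has at least $t$ neighbors in $B_T(u)$ in the graph $\Gamma$.

*(R3) For every integer $s\ge n$, no set $T$ with $|T|\le2s/\sigma$ captures $s/2$ or more vertices.*

Fix $\Gamma$ satisfying (R1), fix $s$ and $T$, and condition on the labels of $T$. All sets $B_T(u)$ are now determined. The vertices $u\notin T$ are captured independently, each with probability at most $|B_T(u)|/(24n)$. Since $\sum_u|B_T(u)|\le\Delta|T|$, the expected number captured is at most $\sigma|T|/24\le s/12$. So at least $s/2$ vertices are captured with probability at most $2^{-s/2}$.

For large $n$, there are at most $(z+1)^{2s/\sigma}\le2^{s/4}$ choices of $T$, because $\sigma\ge n^3$ and $z$ is polynomial in $n$. Summing over $T$ and $s\ge n$ proves (R3).

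Now fix $\Gamma$ and $\varphi$ satisfying (R1)–(R3). Let $\theta=6t\sigma=1152\,\sigma\log n$. Suppose that some set of at most $Q$ vertices spans more than $\theta Q$ edges of $H'$. Repeatedly delete from it vertices of degree less than $\theta$. A nonempty set $S$ remains, and it induces minimum degree at least $\theta$ in $H'$. Its size $s$ satisfies $n\le s\le Q$.

Form $T$ by sampling each vertex of $S$ independently with probability $1/\sigma$. We show that each of the three capture conditions fails for only $o(s)$ vertices of $S$ in expectation.

First, $\mathbb E|T|=s/\sigma=o(s)$.

Second, (2) and $s/z\le2/\sqrt n$ give

$$\sum_{u\in S}\mathbb E|B_T(u)|\le\frac{2e_H(S)}\sigma\le2ns\left(\frac2{\sqrt n}\right)^\gamma\le4s\,n^{1-\gamma/2}.$$

So the expected number of $u\in S$ with $|B_T(u)|>b$ is at most $4s\,n^{-\gamma/4}=o(s)$.

Third, fix $u\in S$. For each neighbor $a$ of $\varphi(u)$ in $\Gamma$, let $y_a$ be the number of $H$-neighbors of $u$ in $S$ with label $a$. Then $\sum_ay_a\ge\theta$, and $y_a\le2\sigma$ by (R2). The events $a\in B_T(u)$ are independent for different $a$, and

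$$\Pr[a\in B_T(u)]\ge1-e^{-y_a/\sigma}\ge\frac{y_a}{3\sigma}.$$

The expected number of these events is at least $\theta/(3\sigma)=2t$. So fewer than $t$ of them occur with probability at most $e^{-t/4}=o(1)$.

By Markov's inequality, $T$ captures at least $s/2$ vertices with probability $1-o(1)$, and $|T|\le2s/\sigma$ with probability at least $1/2$. Some $T$ has both properties, contradicting (R3). ∎

**Theorem 5.** *Assume Conjecture 1. For every dense hereditary class $\mathcal C$, there is $\delta>0$ such that $\mathcal P$ has no randomized polynomial-time algorithm with approximation factor $N^\delta$ on $\mathcal C$. This holds even with one server, one user, equal request probabilities, and two unit-size blocks per model.*

*Proof.* Let $\delta=\gamma^2/200$, and suppose that an algorithm achieves factor $N^\delta$ for all sufficiently large $N$. Proposition 6 supplies hosts for infinitely many $n$. For each such $n$, build a circuit with the host hard-wired. Given $\Gamma$, it performs the reduction and runs the algorithm $n$ times. It accepts if some run caches more than $1152\,\sigma Q\log n$ models. The circuit has size polynomial in $n$.

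By Proposition 8, it rejects $G(n,n^{\alpha-1})$ with probability $1-o(1)$.

For large $n$ we have $N\le z^2\le n^{9/\gamma}$, so $N^\delta\le n^{9\gamma/200}$. On the other hand, $\kappa^\beta=(1-o(1))\,n^{\gamma/16}$. Since $9/200<1/16$,

$$N^{-\delta}\cdot\frac{\eta\kappa^\beta\sigma Q}{16}>1152\,\sigma Q\log n$$

for large $n$. By Proposition 7, the circuit accepts each graph in the first case of Conjecture 1 with probability $1-o(1)$. This contradicts the conjecture. ∎

## VII. Tightness of the Storage Bound

The exponent in Theorem 3 must be linear in $\nu$. Fix $r\ge2$, take all $r$-element subsets of $n$ unit-size blocks as models, and let $Q=2r$. For large $n$ we have $\nu=r$ and $d\log N=O_r(n\log n)$. Every $Q$-packing has at least $\binom nr/\binom{2r}r$ groups, so $\rho=\Omega_r(n^{r-1})$. The exponent therefore cannot be smaller than $\nu-1$.

One might also hope that bounded pair density gives constant overhead. The next construction, adapted from Pyber, Rödl and Szemerédi [31], shows that it does not.

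**Proposition 9.** *There are arbitrarily large libraries with $d\le15$, and capacities $Q$ with $D\le Q/2$ and $c(\mathcal J)=2Q$, for which every $Q$-packing has $\Omega(\log\log N)$ groups.*

*Proof.* Let $a_\ell=2^{2^{\ell+2}}$ for $1\le\ell\le h$. Take $n=a_h^2$ unit-size blocks, and let $Q=n/2$. Create $h$ families of models, where family $\ell$ has $n_\ell=n/a_\ell$ models. Each block independently joins one uniformly random model in each family. There are at most $n/128$ models. With probability $1-o(1)$, all have size at most $n/4$.

Give each model of family $\ell$ weight $1/n_\ell$, so the total weight is $h$. A fixed set of models of weight at least $3$ misses each block independently with probability at most $e^{-3}<1/12$. It therefore fits in capacity $Q$ with probability at most $2^{-n/2}$. There are at most $2^{n/128}$ sets of models. So with probability $1-o(1)$, every $Q$-packing has at least $h/3=\Omega(\log\log N)$ groups.

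It remains to bound $d$. Fix a set $W$ of $s$ blocks. The families with $n_\ell\le s$ contain at most $2s$ models in total. If there is any other family, let $\ell^*$ be the largest index with $n_{\ell^*}>s$. That family gives at most $s/2$ edges of $G_W$. For the remaining families,

$$\sum_{\ell<\ell^*}a_\ell\le2\sqrt{a_{\ell^*}}\le2\sqrt{n/s}.$$

Reveal the choices of the blocks of $W$ in these families one at a time. Call a choice a *collision* if the chosen model already has a block of $W$. The number of edges from these families is at most the number of collisions. Whatever the history, a choice in family $\ell$ collides with probability at most $sa_\ell/n$. So the number of collisions is stochastically dominated by a sum of independent indicators with mean at most $2s\sqrt{s/n}$. It reaches $12s$ with probability at most $2^{-12s}(s/n)^{6s}$.

There are at most $(en/s)^s$ sets $W$ of size $s$. The total failure probability is at most $\sum_{s\ge1}(e/4096)^s<0.01$. Outside this event, every $G_W$ has at most $15|W|$ edges. ∎

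## VIII. Conclusions

For hereditary classes of sharing structures with arbitrary block sizes, pair density separates subpolynomial from polynomial losses in parameter-sharing caching. Libraries from a sparse class fit into trees after limited copying. As a result, their hit ratio can be approximated within a subpolynomial factor on any network, and they can be distributed with subpolynomial overhead when models occupy at most half a server. Every dense class contains libraries with polynomial storage overhead. Under the non-uniform Dense versus Random conjecture, it is also hard to approximate within a polynomial factor.

These guarantees are asymptotic, and we have not optimized their constants or exponents. Two finer questions remain open. The first is to identify the classes with constant-factor guarantees; for storage overhead, Proposition 9 shows that bounded pair density is not enough. The second is to classify libraries whose block sizes are restricted, since such restrictions can exclude the hard instances of a dense class.
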